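\documentclass[12pt]{article}
\usepackage[top=2cm, bottom=2cm, left=1.8cm, right=1.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\bf \large Full-Batch C-Adam Solves Least Squares at Every Learning Rate\\ from Almost Every State, and AMSGrad Does Not}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.5cm}
\begin{center}
{\bf ABSTRACT}
\end{center}
When the second moment of AMSGrad or of its variant C-Adam is small, the steps are too long and the iterates oscillate. This paper determines when the oscillation dies out by itself, for unconstrained least squares with exact gradients and an arbitrary constant learning rate. For C-Adam, the midpoint of two consecutive iterates always converges linearly to a minimizer. The iterates themselves do so for Lebesgue-almost every initial value of the point and the two moments. For AMSGrad, every choice of hyperparameters admits an open set of underdetermined problems and starting points on which the loss stays away from its minimum, even when the moments start at zero. More generally, within a class of analytic relaxations of the running maximum, convergence from almost every state holds exactly when the relaxation has no kink. Finally, multiplying the learning rate by $1+1/t$ makes all these methods converge linearly on least squares from every initial state.

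\section{Introduction}\label{introduction}
Adaptive optimizers divide the learning rate by the square root of a statistic of past squared gradients. AdaGrad \cite{duchi} uses their sum. A persistent oscillation makes the sum grow until the steps are short enough. For this reason AdaGrad converges on smooth convex functions at every learning rate \cite{traore}, and its scalar version converges linearly on strongly convex ones \cite{xie}. Adam \cite{adam} uses a moving average, which does not accumulate, and it has limit cycles even on quadratic functions \cite{bock}.

AMSGrad \cite{reddi} uses the running maximum of that average. This statistic is monotone, but it cannot grow beyond the largest squared gradient, so the argument for AdaGrad does not apply. Guarantees with a constant learning rate assume instead that the adaptive step is already small compared with the inverse smoothness constant \cite{barakat,vaswani}. Yang et al.\ \cite{yang} removed the need for tuning in a scalar version of AMSGrad by letting the learning rate decay. They also showed that an untuned constant rate can fail on general smooth functions. In neural network training, full-batch adaptive methods are observed to operate at the stability threshold of the momentum method with frozen steps \cite{cohen}. Fong and Yang \cite{fong} analyse this feedback for Adam, and their experiments find AMSGrad at the same threshold.

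Kumari, Shyam Kumar and Sushmitha \cite{cadam} recently proposed C-Adam, whose ``line of sight'' update moves the second moment only part of the way to the new maximum. They report fewer oscillations than with Adam and AMSGrad. They also note that a small second moment can still cause oscillations. Their remedy is a floor $\epsilon_0$ on the second moment, which has to be known in advance. Their regret analysis uses decaying steps and leaves two questions unanswered. Does the new update remove oscillations that AMSGrad cannot remove? Can it do so without a floor?

Both questions are answered here for unconstrained least squares with exact gradients. The results hold for every learning rate $\alpha>0$ and all $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon\ge0$.
\begin{enumerate}
\item For C-Adam, $(x_t+x_{t+1})/2$ converges linearly to a minimizer from every initial state. The sequence $x_t$ does so for almost every initial value of the point and the two moments (Theorem \ref{main}).
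\item AMSGrad, with its usual zero initialization, oscillates forever on an open set of problems with two equations and three unknowns (Theorem \ref{ams}).
\item The cause is the kink of the maximum. Among the analytic relaxations defined in Section \ref{math}, those with zero slope at the switching point converge from almost every state, and no others do (Corollary \ref{iff}).
\end{enumerate}
To our knowledge, the first result is the first linear convergence theorem for a method of AMSGrad type that places no restriction on a constant learning rate. The rate depends on the run and is not made explicit.

The idea that a growing oscillation can remove its own instability is known from the catapult mechanism \cite{lewkowycz} and from the work of Damian, Nichani and Lee \cite{damian}, whose two-dimensional model has a conserved energy. In those works the curvature of the loss changes. Here the preconditioner changes, and an energy inequality is proved for the exact iteration, with momentum and with any number of critical directions. The exclusion of a null set of initial states follows the strategy of \cite{lee}. It needs a further argument here, because the cycles to be excluded may have no exponentially unstable direction.

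The paper is organized as follows. Section \ref{prelim} fixes the notation. Section \ref{math} proves the convergence of C-Adam, gives a schedule that works for all the methods considered, and derives a local result for smooth losses. Section \ref{synthetic} constructs the problems on which AMSGrad fails. Section \ref{conclusion} discusses the limitations.

\section{Preliminaries}\label{prelim}
Squares, square roots, quotients, maxima and inequalities of vectors are entrywise. The Euclidean norm and its operator norm are written $\|\cdot\|$, and $\Delta a_t=a_{t+1}-a_t$. A sequence converges \emph{linearly} if its distance to the limit is $O(\rho^t)$ for some $\rho<1$. In Section \ref{math}, constants may depend on the run, but never on time.

Unless stated otherwise, the loss is
\[
f(x)=\tfrac12\|Xx-b\|^2,\qquad x\in\R^d,\qquad A=X^{T}X\ne0 .
\]
The matrix $A$ may be singular. Up to an additive constant, every non-constant convex quadratic that is bounded below has this form. With $f^*=\min f$, the quantities $\|\nabla f(x)\|^2$ and $f(x)-f^*$ agree up to constant factors.

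Write $\beta=\beta_1\in[0,1)$ and $c=1-\beta_2\in(0,1)$. All methods have the form
\begin{equation}\label{iteration}
g_t=\nabla f(x_t),\qquad m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad x_{t+1}=x_t-H_tm_t,\qquad H_t=\diag\Big(\frac{\alpha_t}{\sqrt{v_t+\epsilon}}\Big),
\end{equation}
and they differ only in the second moment $v_t$. The learning rate is a constant $\alpha_t=\alpha>0$ unless stated otherwise.

An \emph{initial state} $(x_1,m_0,v_0)$ is either a point of $\mathcal O=\R^d\times\R^d\times(0,\infty)^d$ or, for C-Adam and AMSGrad, a \emph{zero initialization} $(x_1,0,0)$. ``Almost every'' refers to Lebesgue measure on $\mathcal O$. Under zero initialization we put $0/0=0$, so a coordinate whose second moment remains zero has zero gradient and never moves. Deleting such coordinates and discarding finitely many steps gives a run that starts in $\mathcal O$. Hence $v_0>0$ may be assumed in the convergence proofs.

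If the step matrix is frozen at $H$, each eigenvalue $\mu$ of $HA$ contributes the two roots of
\begin{equation}\label{roots}
z^2-\big(1+\beta-(1-\beta)\mu\big)z+\beta=0
\end{equation}
to the spectrum of the iteration. Put
\[
\mu_c=\frac{2(1+\beta)}{1-\beta},\qquad k=\frac{2}{\mu_c}=\frac{1-\beta}{1+\beta}.
\]
For $0<\mu<\mu_c$, both roots lie in the open unit disc. For $\mu=\mu_c$, they are $-1$ and $-\beta$. For $\mu>\mu_c$, one lies strictly inside the disc and one strictly outside. Thus $\mu_c$ is the stability threshold of \cite{cohen}.

\section{Revisiting the Oscillations of C-Adam: Convergence without a Floor}\label{math}
Algorithm \ref{alg} is the method of \cite{cadam}, without projection and with constant $\beta_1$. Our $v_t$ is denoted by $\tilde v_t$ there.

\begin{algorithm}[H]
\caption{C-Adam}\label{alg}
\begin{algorithmic}[1]
\Require initial state $(x_1,m_0,v_0)$, learning rates $\alpha_t$, and $\beta_1,\beta_2,\epsilon$
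\For{$t=1,2,\dots$}
\State $g_t=\nabla f(x_t)$, \quad $m_t=\beta_1m_{t-1}+(1-\beta_1)g_t$
\State $\hat v=\max\{v_{t-1},\ \beta_2v_{t-1}+(1-\beta_2)g_t^2\}$, \quad $\lambda=v_{t-1}/\hat v$
\State $v_t=\lambda v_{t-1}+(1-\lambda)\hat v$
\State $x_{t+1}=x_t-\alpha_tm_t/\sqrt{v_t+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

To compare different relaxations of the maximum, consider the entrywise rules
\begin{equation}\label{rule}
v_t=v_{t-1}\big(1+\phi(u_t)\big),\qquad u_t=\frac{g_t^2}{v_{t-1}}-1 .
\end{equation}
We call $\phi$ a \emph{profile} if it vanishes on $(-\infty,0]$, its restriction to $[0,\infty)$ is real-analytic and strictly increasing, $\phi(u)\le u$ for $u\ge0$, and $\liminf_{u\to\infty}\phi(u)/u>0$. A profile has a \emph{kink} if $\phi'(0^+)>0$. The rules of interest are the following.
\begin{enumerate}
\item C-Adam has $\phi(u)=c^2u^2/(1+cu)$ for $u\ge0$. This profile has no kink.
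\item AMSGrad as written in \cite[Algorithm 2]{cadam} has $\phi(u)=cu$ for $u\ge0$. This profile has a kink.
\item The \emph{original AMSGrad} \cite{reddi} keeps a separate average $\bar v_t=\beta_2\bar v_{t-1}+cg_t^2$, with $0\le\bar v_0\le v_0$, and sets $v_t=\max\{v_{t-1},\bar v_t\}$. Its initial state also includes $\bar v_0$.
\end{enumerate}
By a \emph{monotone rule} we mean either \eqref{rule} with some profile, or the original AMSGrad. Each monotone rule satisfies, for some $c_0>0$,
\begin{equation}\label{sandwich}
v_{t-1}\le v_t,\qquad c_0g_t^2\le v_t\le\max\{v_0,g_1^2,\dots,g_t^2\}.
\end{equation}
Also, $v_t$ is eventually constant if $g_t\to0$. Nothing is assumed about the times at which the coordinates of $v_t$ increase.

\begin{lem}\label{bounded}
Consider a monotone rule, and let $\alpha_t$ be non-increasing with limit $\alpha>0$. Then $g_t$, $m_t$ and $v_t$ are bounded.
\end{lem}
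\begin{proof}
By \eqref{sandwich}, $g_s^2\le v_t/c_0$ for $s\le t$. Since $m_t$ is a convex combination of $m_0,g_1,\dots,g_t$, both $H_tg_t$ and $H_tm_t$ are bounded. Hence $\Delta g_t=-AH_tm_t$ is bounded. So is $m_t-g_t$, because $m_{t+1}-g_{t+1}=\beta(m_t-g_t)-\beta\Delta g_t$.

Let $f_t=f(x_t)-f^*$ and $F_t=\max_{s\le t}f_s$. By \eqref{sandwich}, the entries of $v_t+\epsilon$ are $O(1+F_t)$. Expanding the quadratic therefore gives constants $C,c'>0$ with
\[
f_{t+1}\le f_t-\ip{g_t}{H_tg_t}+C\le f_t-\frac{c'f_t}{\sqrt{1+F_t}}+C .
\]
If $F_{t+1}>F_t$, then $f_t>F_t-C$ and $c'f_t<C\sqrt{1+F_t}$. These two inequalities bound $F_t$, and hence $F_{t+1}\le F_t+C$, by a constant. Thus $F_t$ is bounded, and the lemma follows.
\end{proof}

It follows that $v_t$ increases to a finite limit $v$, and that $H_t$ decreases to a positive diagonal matrix $H$. Write $H_t=H(I+E_t)$, where $E_t$ is diagonal, non-negative and decreases to zero. Define
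\[
B=H^{1/2}AH^{1/2},\qquad \gamma_t=(-1)^tH^{1/2}g_t,\qquad n_t=(-1)^tH^{1/2}m_t,\qquad e_t=E_tn_t .
\]
Then \eqref{iteration} becomes
\begin{equation}\label{linear}
\gamma_{t+1}=-\gamma_t+Bn_t+Be_t,\qquad n_{t+1}=-\beta n_t+(1-\beta)\gamma_{t+1}.
\end{equation}
Let $P$ be the orthogonal projection onto $\ker(B-\mu_cI)$, which may be zero. The next lemma isolates the amplitude $p_t$ of the oscillation.

\begin{lem}\label{reduction}
Under the assumptions of Lemma \ref{bounded}, there are $\rho_0\in(0,1)$ and a bounded sequence $p_t$ in the range of $P$ such that
\begin{equation}\label{amplitude}
\Delta p_t=\frac{\mu_c}{k}Pe_t,\qquad \gamma_t=p_t+O(q_t),\qquad n_t=kp_t+O(q_t),
\end{equation}
where $q_t=\rho_0^t+\sum_{s\ge1}\rho_0^{|t-s|}\|e_s\|$ tends to zero. Moreover, $\sum_t\ip{n_t}{E_tn_t}<\infty$ and $\|p_t\|$ converges.
\end{lem}
\begin{proof}
Project \eqref{linear} onto the eigenspace of $B$ with eigenvalue $\mu$.

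\textit{Case 1:} $\mu\notin\{0,\mu_c\}$. The homogeneous system has no eigenvalue on the unit circle. Sum its stable part forward in time and its unstable part backward from infinity, which is allowed because the solution is bounded. Both components are then $O(q_t)$, provided $\rho_0$ is close enough to $1$.

\textit{Case 2:} $\mu=0$. The component of $\gamma_t$ vanishes, since $g_t$ lies in the range of $A$. The component of $n_t$ is $O(\beta^t)$.

\textit{Case 3:} $\mu=\mu_c$. Put $z_t=P(n_t-k\gamma_t)$. Using $k\mu_c=2$ and $1-\beta-k=\beta k$, we obtain
\[
P\Delta\gamma_t=\mu_c(z_t+Pe_t),\qquad z_{t+1}=\beta z_t+2\beta Pe_t .
\]
Thus $z_t=O(q_t)$, and $p_t=P\gamma_t+\mu_cz_t/(1-\beta)$ satisfies \eqref{amplitude}.

For the last assertion, \eqref{amplitude} and $\|e_t\|\le q_t$ give
\begin{equation}\label{growth}
\Delta\|p_t\|^2=\frac{2\mu_c}{k^2}\ip{n_t}{E_tn_t}+O(q_t^2).
\end{equation}
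Young's convolution inequality and the boundedness of $e_t$ yield $\sum_{t\le N}q_t^2\le C+C\sum_{t\le N}\|e_t\|^2$. Also, $\|e_t\|^2\le\|E_t\|\ip{n_t}{E_tn_t}$ and $\|E_t\|\to0$. When \eqref{growth} is summed, the error is therefore at most a constant plus half of the main term. Since $p_t$ is bounded, $\sum_t\ip{n_t}{E_tn_t}$ is finite. Then $\sum_tq_t^2$ is finite as well, and \eqref{growth} shows that $\|p_t\|$ converges.
\end{proof}

The next lemma is the main step. As a guide, think of $p_t$ as the position of a particle, of $PE_tp_t$ as its velocity, and of $\phi(u_t)$ as the force exerted by a wall. Without a kink, a slow collision loses a vanishing fraction of the energy. The wall alone therefore cannot bring the particle to rest.

\begin{lem}\label{energy}
Suppose that the learning rate is constant and that the profile has no kink. Then $v_t$ converges linearly, from every initial state.
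\end{lem}
\begin{proof}
Fix $\rho\in(\rho_0,1)$. Put $\delta_1=\max\{1,\|E_1\|\}$ and $\delta_{t+1}=\max\{\rho\delta_t,\|E_{t+1}\|\}$. This sequence is non-increasing, tends to zero, dominates $\|E_t\|$, and satisfies $\delta_s\le\rho^{s-t}\delta_t$ for $s\le t$. Consequently $q_t=O(\delta_t)$. It suffices to prove
\begin{equation}\label{goal}
\|E_t\|=o(\delta_t),
\end{equation}
since then $\delta_{t+1}=\rho\delta_t$ for all large $t$.

Write $\varphi_{s,i}=\phi(u_{s,i})$. Since $1+E_{s,i}=\sqrt{(v_i+\epsilon)/(v_{s,i}+\epsilon)}$, we have $v_i-v_{s,i}=O(\delta_s)$ and
\begin{equation}\label{force}
\Delta E_{s,i}=-\big(\chi_i+O(\delta_s)\big)\varphi_{s+1,i},\qquad \sum_{s\ge t}\varphi_{s,i}=O(\delta_t),\qquad\text{where }\ \chi_i=\frac{v_i}{2(v_i+\epsilon)}>0 .
\end{equation}
Split the sum defining $q_s$ at time $t$. Young's inequality and Lemma \ref{reduction} give
\begin{equation}\label{qtail}
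\sum_{s\ge t}q_s^2\le Cq_t^2+C\sum_{s\ge t}\|e_s\|^2\le C\delta_t^2+C\delta_t\sum_{s\ge t}\ip{n_s}{E_sn_s}=o(\delta_t).
\end{equation}

\textit{Step 1: the force varies little.} Fix a coordinate and omit its index in this step and the next. From $1+u_s=\gamma_s^2/(Hv_{s-1})$ and \eqref{amplitude} we get $|\Delta u_s|\le C(q_s+q_{s+1}+\varphi_s)$. Hence $\Delta u_s=O(\delta_s)$ and $\sum_{s\ge t}|\Delta u_s|^2=o(\delta_t)$.

As there is no kink, $\phi(u)=u^j\psi(u)$ on $[0,\infty)$, with $j\ge2$ and $\psi$ positive and analytic. Thus $\sqrt\phi$ is Lipschitz on bounded sets. The sequence $u_s$ is bounded, so the Cauchy--Schwarz inequality and \eqref{force} give
\begin{equation}\label{variation}
\sum_{s\ge t}|\Delta\varphi_s|\le C\sum_{s\ge t}\big(\sqrt{\varphi_s}+\sqrt{\varphi_{s+1}}\big)|\Delta u_s|=o(\delta_t).
\end{equation}
Since $\varphi_s\to0$, it also follows that $\sup_{s\ge t}\varphi_s=o(\delta_t)$.

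\textit{Step 2: the work done by the force.} Let $\Psi(u)=\int_0^u\phi\ge0$. We claim that
\begin{equation}\label{work}
\sum_{s\ge t}\varphi_{s+1}\,\Delta(p_s^2)=-Hv\,\Psi(u_t)+o(\delta_t^2).
\end{equation}
By \eqref{amplitude}, $p_s^2=Hv(1+u_s)+\omega_s$ with $\omega_s=O(\delta_s)$. Summation by parts and \eqref{variation} give $\sum_{s\ge t}\varphi_{s+1}\Delta\omega_s=o(\delta_t^2)$. Since $\phi$ is monotone,
\[
\big|\varphi_{s+1}\Delta u_s-\big(\Psi(u_{s+1})-\Psi(u_s)\big)\big|\le|\Delta\varphi_s|\,|\Delta u_s| .
\]
By \eqref{variation}, these errors also sum to $o(\delta_t^2)$. Finally, $\Psi(u_s)\le|u_s|\varphi_s\to0$, so telescoping proves \eqref{work}.

\textit{Step 3: the energy inequality.} Let $w_s=PE_sp_s$. By \eqref{amplitude}, $\Delta p_s=\mu_cw_s+O(\delta_sq_s)$, and in particular $w_s=O(q_s)$. Since $\Delta w_s=P(\Delta E_s)p_{s+1}+PE_s\Delta p_s$, we have
\[
\tfrac12\Delta\|w_s\|^2\ge\ip{w_s}{\Delta w_s}=\ip{w_s}{(\Delta E_s)p_{s+1}}+\mu_c\ip{w_s}{E_sw_s}+O(\delta_s^2q_s^2).
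\]
The middle term is non-negative. In the first term, use \eqref{force} together with $2\mu_cw_{s,i}p_{s+1,i}=\Delta(p_{s,i}^2)+O(\delta_s^2)$. This yields
\[
\tfrac12\Delta\|w_s\|^2\ge-\sum_{i=1}^d\frac{\chi_i}{2\mu_c}\varphi_{s+1,i}\,\Delta(p_{s,i}^2)-C\delta_s^2\Big(q_s^2+\sum_{i=1}^d\varphi_{s+1,i}\Big).
\]
Sum over $s\ge t$. Since $w_s\to0$, the estimates \eqref{force}, \eqref{qtail} and \eqref{work} give
\[
\tfrac12\|w_t\|^2+\sum_{i=1}^d\frac{\chi_iH_iv_i}{2\mu_c}\Psi(u_{t,i})\le o(\delta_t^2).
\]
All terms on the left are non-negative, so $w_t=o(\delta_t)$.

\textit{Step 4: conclusion.} Let $t$ be large and suppose that $E_{t,i}>0$. There is a first $s\ge t$ with $\varphi_{s+1,i}>0$. For this $s$ we have $E_{s,i}=E_{t,i}$ and $\gamma_{s+1,i}^2>H_iv_{0,i}$. By \eqref{amplitude}, $p_{s,i}^2\ge H_iv_{0,i}/2$. Therefore
\[
\tfrac12H_iv_{0,i}\,E_{t,i}\le\ip{p_s}{E_sp_s}=\ip{p_s}{w_s}=o(\delta_t),
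\]
which proves \eqref{goal}.
\end{proof}

Without a kink, the linearization at a cycle does not contract the second moment at all. A linear approach to the threshold should therefore be exceptional. Let $F:\mathcal O\to\mathcal O$ be the map $(x_t,m_{t-1},v_{t-1})\mapsto(x_{t+1},m_t,v_t)$. If $\beta=0$, the variable $m$ plays no role and is omitted from the state.

\begin{lem}\label{null}
Under the assumptions of Lemma \ref{energy}, preimages of null sets under $F$ are null. Moreover, the initial states in $\mathcal O$ for which $\mu_c$ is an eigenvalue of $HA$ form a null set.
\end{lem}
\begin{proof}
Since $\phi\in C^1(\R)$, the map $F$ is a composition of $C^1$ maps which update $m$, $v$ and $x$ in turn. The update of $m$, when present, has Jacobian $\beta^d\ne0$. The update of $v$ has Jacobian $\prod_iJ(u_i)$, where $J(u)=1+\phi(u)-(1+u)\phi'(u)$. This function equals $1$ for $u\le0$ and is analytic for $u\ge0$, so it has countably many zeros. Write $H(v)=\alpha\diag(v+\epsilon)^{-1/2}$. The update of $x$ has Jacobian $1$ if $\beta>0$. If $\beta=0$, it has Jacobian $\det(I-H(v)A)$, a non-zero analytic function of $v$. All these Jacobians are non-zero almost everywhere, so the inverse function theorem gives the first assertion.

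For a state $\sigma$ with second moment $v$, let $D(\sigma)$ be the distance from $\mu_c$ to the spectrum of $H(v)A$. This is also the spectrum of the symmetric matrix $A^{1/2}H(v)A^{1/2}$, so $D$ is locally Lipschitz. Take the entries of $H(v)$ as coordinates. Along each ray from the origin, the eigenvalues scale linearly. Hence
\begin{equation}\label{slab}
\text{within a compact subset of }(0,\infty)^d,\text{ the set }\{v:D\le\delta\}\text{ has measure }O(\delta).
\end{equation}

Let $G=F\circ F$. By Lemmas \ref{reduction} and \ref{energy}, $(-1)^tm_t$ converges linearly. So $x_{t+2}-x_t=-H_tm_t-H_{t+1}m_{t+1}$ tends to zero linearly, and every orbit of $G$ converges to a fixed point of $G$. For the states in the lemma we also have $D(G^t\sigma)=O(\rho^t)$ for some rational $\rho\in(0,1)$. It is enough to treat one such $\rho$.

Let $\sigma^*$ be a fixed point of $G$, let $L$ be the derivative of $G$ there, and let $\pi$ be the projection onto the variable $v$. Neither step changes $v$ at $\sigma^*$, so $\phi$ and $\phi'$ vanish in both steps. Thus $\pi L=\pi$. Split the space into $L$-invariant subspaces $Y^-\oplus Y^+$, where $Y^-$ corresponds to the eigenvalues in the open unit disc. Then $\pi$ vanishes on $Y^-$, and so it maps $Y^+$ onto $\R^d$.

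Choose a small $\eta>0$ with $(1-2\eta)^{3d}>\rho$, and choose norms with
\[
|Ly|\le(1-3\eta)|y|\ \text{ on }Y^-,\qquad |Ly|\ge(1-\eta)|y|\ \text{ on }Y^+ .
\]
Use the maximum of these norms on the whole space. Let $U$ be an open ball around $\sigma^*$, relatively compact in $\mathcal O$, on which $G-L$ is $\eta$-Lipschitz. Suppose that the difference $y$ of two points of $U$ satisfies $|y^-|\le|y^+|$. Then the difference $\tilde y$ of their images satisfies
\begin{equation}\label{cone}
|\tilde y^-|\le(1-2\eta)|y^+|\le|\tilde y^+| .
\end{equation}

Let $Z$ be the Borel set of states with $G^t\sigma\in U$ and $D(G^t\sigma)\le\rho^t$ for all $t\ge0$. Consider a slice of $Z$ parallel to $Y^+$. By \eqref{cone}, the map $\sigma\mapsto(G^t\sigma-\sigma^*)^+$ is injective on this slice, and its inverse has Lipschitz constant at most $(1-2\eta)^{-t}$. By \eqref{slab} and the properties of $\pi$, its image has measure $O(\rho^t)$ in $Y^+$. The slice therefore has measure $O(\rho^t(1-2\eta)^{-3dt})$, which tends to zero. By Fubini's theorem, $Z$ is null.

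Countably many of the balls $U$ cover the fixed points of $G$. Each orbit under consideration eventually enters one of the corresponding sets $Z$. The first assertion now completes the proof.
\end{proof}

\begin{thm}\label{main}
Run C-Adam, or any rule \eqref{rule} whose profile has no kink, on a least-squares problem with exact gradients. Let the constant learning rate $\alpha>0$ and the parameters $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon\ge0$ be arbitrary.
\begin{enumerate}[(i)]
\item From every initial state, including the zero initialization of C-Adam, $(x_t+x_{t+1})/2$ converges linearly to a minimizer.
\item From almost every initial state $(x_1,m_0,v_0)\in\mathcal O$, the sequence $x_t$ converges linearly to a minimizer. Moreover, $H_t$ is eventually equal to a matrix $H$ with $\lambda_{\max}(HA)<\mu_c$.
\end{enumerate}
\end{thm}
\begin{proof}
By Lemmas \ref{reduction} and \ref{energy}, both $(-1)^tg_t$ and $(-1)^tm_t$ converge linearly. As in the previous proof, so do the even iterates and the odd iterates. The gradient at their midpoint is $(g_t+g_{t+1})/2$, which tends to zero. This proves (i).

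By Lemma \ref{null}, $P=0$ for almost every initial state. In that case $g_t$ and $m_t$ tend to zero linearly. So $x_t$ converges linearly to a minimizer, and $v_t$ is eventually constant. Suppose that $\lambda_{\max}(HA)>\mu_c$. Then the run reaches a state at which the frozen iteration is unstable and yet has a bounded orbit. For each $v$, such states lie in a proper affine subspace. They form a null set, and so do all their preimages. This proves (ii).
\end{proof}

Lemma \ref{reduction} also gives a way to remove every exception, for AMSGrad as well. It consists of a slight increase of the learning rate and needs no knowledge of the problem.

\begin{thm}\label{schedule}
Let $\alpha_t$ be non-increasing with limit $\alpha>0$, and suppose that $\sum_t(\alpha_t-\alpha)=\infty$. An example is $\alpha_t=\alpha(1+1/t)$. Then, on every least-squares problem with exact gradients, every monotone rule converges linearly to a minimizer from every initial state.
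\end{thm}
\begin{proof}
The entries of $E_t$ are at least $\alpha_t/\alpha-1$. By Lemma \ref{reduction}, $\|n_t\|$ converges and $\sum_t(\alpha_t-\alpha)\|n_t\|^2<\infty$. Hence $n_t\to0$, and so $g_t\to0$. Thus $v_t$ is eventually constant, and from then on $H_t=(\alpha_t/\alpha)H$. The component $\nu_t$ of $n_t$ along an eigenvector of $B$ with eigenvalue $\mu$ then satisfies
\[
\nu_{t+1}=\big((1-\beta)\mu\alpha_t/\alpha-1-\beta\big)\nu_t-\beta\nu_{t-1}.
\]
If $0<\mu<\mu_c$, the coefficients converge to those of a strictly stable recursion, so $\nu_t\to0$ linearly. The case $\mu=0$ was treated in Lemma \ref{reduction}. If $\mu\ge\mu_c$, then $|\nu_{t+1}|\ge(1+\beta)|\nu_t|-\beta|\nu_{t-1}|$. So $|\nu_{t+1}|-\beta|\nu_t|$ is non-decreasing with limit zero, which forces $|\nu_{t+1}|\le\beta|\nu_t|$. Therefore $m_t\to0$ linearly, and the theorem follows.
\end{proof}

Small second moments arise naturally when a run starts near a minimizer. In this situation Theorem \ref{main} extends to smooth losses that need not be convex.

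\begin{cor}\label{smooth}
Let $f\in C^2(\R^d)$ satisfy $\nabla f(x^*)=0$, with $\nabla^2f(x^*)$ positive definite, and let $\epsilon=0$. For almost every $(\xi,\xi',\xi'')\in\mathcal O$ there is $\alpha_0>0$ with the following property. For every $\alpha<\alpha_0$, C-Adam with exact gradients, started at $(x^*+\alpha\xi,\ \alpha\xi',\ \alpha^2\xi'')$, converges linearly to $x^*$.
\end{cor}
\begin{proof}
After rescaling, the learning rate is $1$ and the initial state is $(\xi,\xi',\xi'')$. The gradient at $z$ becomes $\alpha^{-1}\nabla f(x^*+\alpha z)$. As $\alpha\to0$, it equals $\nabla^2f(x^*)z+o(1)\|z\|$, uniformly on bounded sets.

Take a state for which Theorem \ref{main}(ii) holds for the limiting quadratic, with final second moment $v$. For $v'$ near $v$ and small $\alpha$, the iteration frozen at $v'$ shrinks a fixed norm of $(z,m)$ by a fixed factor on a small ball. The ball can be chosen so that $g^2<v'$ on it, and then the second moment is indeed frozen there. The quadratic run enters this ball in finite time, with second moment $v$. By continuity, for small $\alpha$ the rescaled run also enters it, with second moment near $v$.
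\end{proof}

\begin{rem}\label{limits}
In Corollary \ref{smooth} the first step matrix $H_1$ does not shrink with $\alpha$, and it may lie arbitrarily far beyond the threshold. For fixed $\alpha$, however, Theorem \ref{main}(ii) does not extend to all smooth strongly convex functions. Take $f'(x)=x+\tanh x$, $\beta=\epsilon=0$, $\alpha>2$ and $v=(\alpha f'(1)/2)^2$. Then $\{-1,1\}$ is a cycle on which $g^2<v$. It is attracting because $0<f''(1)<f'(1)$, and it persists under small changes of $v$.
\end{rem}

\section{Comparison with AMSGrad on a Synthetic Problem}\label{synthetic}
A rule with a kink follows a slowly growing oscillation closely. If the step matrix depends only weakly on the coordinate being updated, the method approaches the threshold from the unstable side and never crosses it.

Let $M^*$ be a real matrix with a simple eigenvalue $-1$ and all other eigenvalues in the open unit disc. Let $\ell^*$ be a linear functional that does not vanish on the eigenvector for $-1$. For $M$ near $M^*$, denote the eigenvalue near $-1$ by $-1-\theta(M)$.

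\begin{lem}\label{stick}
Fix a profile with a kink, or the original AMSGrad. There are $\eta,C_*>0$ with the following property. For $t\ge T$, let $y_{t+1}=M(v_t)y_t$, where $v_t$ is the scalar second moment driven by $g_t=\ell(y_t)$ and $v_{T-1}>0$. Suppose that
\begin{enumerate}[(a)]
\item $\|\ell-\ell^*\|<\eta$, and the suprema of $\|M(v)-M^*\|$ and $v\|M'(v)\|$ over $v\ge v_{T-1}$ are less than $\eta$;
\item $\|y_T\|<\eta\sqrt{v_{T-1}}$;
\item $\theta(M(v_{T-1}))>0$;
\item $y_T$ does not lie in the stable subspace of $M(v_{T-1})$.
\end{enumerate}
Then $\theta(M(v_t))>0$ and $\|y_t\|\le C_*\sqrt{v_{t-1}}$ for all $t\ge T$. Moreover, $\liminf_t|g_t|>0$.
\end{lem}
\begin{proof}
Near $(M^*,\ell^*)$ there are linear coordinates $y\mapsto(a,z)$, depending smoothly on $(M,\ell)$, in which
\[
M(a,z)=\big(-(1+\theta)a,\ Sz\big),\qquad \|S\|\le\rho<1,\qquad \ell(y)=a+O(\|z\|).
\]
Let $(a_t,z_t)$ be the coordinates of $y_t$ for $M(v_{t-1})$, and let $\theta_t=\theta(M(v_{t-1}))=O(\eta)$. The constants below depend only on $M^*$, $\ell^*$ and the rule. Define $u_t$ as in \eqref{rule}, with $\bar v_{t-1}$ in place of $v_{t-1}$ for the original AMSGrad.

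\textit{Step 1: free growth.} Write $v=v_{T-1}$ and $\theta=\theta_T$. While the second moment is unchanged, $|a_t|$ grows by the factor $1+\theta$ and $\|z_t\|\le C\eta\rho^{t-T}\sqrt v$. By (d), there is a first time $\tau$ with $|a_\tau|\ge\sqrt v/2$. Up to that time $g_t^2<v$, so the second moment is indeed unchanged. By (b), $\tau-T\ge1/\theta$ when $\eta$ is small. It follows that $\|z_t\|\le\theta|a_t|$ for $\tau-1/(2\theta)\le t\le\tau$.

For a profile we have $u_\tau<0$. For the original AMSGrad, $g_{\tau-j}^2\ge(1-Cj\theta)g_\tau^2$ for $1\le j\le1/(2\theta)$. Taking $C\ge2$ makes the right side negative for larger $j$, and so
\[
\bar v_{\tau-1}\ge\sum_{j\ge1}c\beta_2^{j-1}(1-Cj\theta)g_\tau^2=(1-C\theta/c)g_\tau^2 .
\]
In both cases $u_\tau\le C_1\theta$ for a constant $C_1$.

\textit{Step 2: an invariant region.} We show that, for a suitable $K\ge C_1$ and all $t\ge\tau$,
\begin{equation}\label{region}
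\theta_t>0,\qquad \|z_t\|\le\theta_t|a_t|,\qquad u_t\le K\theta_t .
\end{equation}
This holds at time $\tau$. If it holds at time $t$, then $v_t/v_{t-1}\le1+K\theta_t$, and (a) gives $\|M(v_t)-M(v_{t-1})\|\le\eta K\theta_t$. Hence
\[
\theta_{t+1}=\theta_t\big(1+O(\eta K)\big),\qquad
\frac{|a_{t+1}|}{|a_t|}=1+\theta_t\big(1+O(\eta K)\big),\qquad
\|z_{t+1}\|\le\big(\rho+O(\eta K)\big)\theta_t|a_t| .
\]
When $\eta K$ is small, the first two inequalities of \eqref{region} persist and $|a_t|$ increases. Also $g_{t+1}^2\le(1+C_2\theta_t)g_t^2$, with $C_2$ independent of $K$.

The kink provides $c_1\in(0,1]$ with $\phi(u)\ge c_1u$ for all $u\ge0$. For the original AMSGrad, take $c_1=c$. In both cases
\[
1+u_{t+1}\le\big(1+(1-c_1)K\theta_t\big)(1+C_2\theta_t).
\]
Choose $K=\max\{C_1,4C_2/c_1\}$, and then choose $\eta$ small. This gives $u_{t+1}\le(1-c_1/2)K\theta_t\le K\theta_{t+1}$ and proves \eqref{region}.

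For $t\ge\tau$, the quantities $\|y_t\|$, $|a_t|$ and $|g_t|$ are comparable. Since $g_t^2\le2v_{t-1}$ and $|a_t|$ increases, all the conclusions follow.
\end{proof}

\begin{thm}\label{ams}
Fix any constant $\alpha>0$ and any $\beta_1\in[0,1)$, $\beta_2\in(0,1)$ and $\epsilon\ge0$. Fix a profile with a kink, or the original AMSGrad. There is a non-empty open set of problems $(X,b)\in\R^{2\times3}\times\R^2$ and initial states for which, with exact gradients,
\[
\liminf_{t\to\infty}f(x_t)>f^* .
\]
For both versions of AMSGrad, the same holds under zero initialization for a non-empty open set of triples $(X,b,x_1)$.
\end{thm}
\begin{proof}
Assume that $\epsilon=0$ until the last step.

\textit{Step 1: the problem.} Take $b=0$ and
\[
X=\begin{pmatrix}1&1&\kappa\zeta\\ \lambda&-\lambda&\kappa\end{pmatrix},\qquad
Q=\begin{pmatrix}1&1&\zeta\\ \lambda&-\lambda&1\end{pmatrix},
\]
with $\lambda>1$ and small $\kappa,\zeta>0$. Divide the third entries of $g_t$ and $m_t$ by $\kappa$, and those of $v_t$ and $\bar v_t$ by $\kappa^2$. In terms of the residual $r_t=Xx_t-b$, the iteration becomes
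\[
g_t=Q^Tr_t,\qquad r_{t+1}=r_t-Q\hat H_tm_t,\qquad
\hat H_t=\alpha\diag\big(v_{t,1}^{-1/2},\ v_{t,2}^{-1/2},\ \kappa v_{t,3}^{-1/2}\big).
\]
These equations also make sense at $\kappa=0$. While the first two second moments are frozen, $y_t=(r_t,m_{t-1})\in\R^5$ satisfies $y_{t+1}=M(v_{t,3})y_t$, and $g_{t,3}=\ell(y_t)=\zeta r_{t,1}+r_{t,2}$. The eigenvalues of $M$ are $\beta$ and the roots of \eqref{roots} for the two eigenvalues $\mu$ of $Q\hat HQ^T$.

Let $V$ be a number for which $h=\alpha/\sqrt V$ satisfies $2h<\mu_c$, and put $\lambda_*=\sqrt{\mu_c/(2h)}>1$. Define $(M^*,\ell^*)$ by taking $\kappa=\zeta=0$ and $\lambda=\lambda_*$, with both frozen moments equal to $V$. Then $Q\hat HQ^T=\diag(2h,\mu_c)$, so this pair has the properties required in Lemma \ref{stick}. Near it, $\theta$ has the sign of $\lambda_{\max}(Q\hat HQ^T)-\mu_c$. For $\kappa>0$ this eigenvalue is strictly decreasing in the third second moment, because its eigenvector is close to $(0,1)$.

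Suppose that (a)--(d) hold at some time $T$, and that
\begin{equation}\label{extra}
v_{T-1,1},\,v_{T-1,2}>V/2,\qquad v_{T-1,3}<2\zeta^2V,\qquad \theta\big(M(2v_{T-1,3})\big)<0 .
\end{equation}
Apply Lemma \ref{stick} with the first two moments frozen. It gives $v_{t,3}<2v_{T-1,3}$, and hence $\|y_t\|\le2C_*\zeta\sqrt V$. For small $\zeta$, the squares of the first two gradient entries therefore stay below $V/2$. These moments are then frozen in the actual run too, and $\liminf_t|g_{t,3}|>0$. It remains to arrange the conditions.

\textit{Step 2: reaching the threshold.} First take $\kappa=0$. For a general profile, choose $T=1$, $v_0=(V,V,\zeta^2V)$ and a small $y_1$.

For AMSGrad under zero initialization, take $r_1=(R,0)$ with $2\alpha/(\sqrt cR)<\mu_c$. By symmetry, $r_{t,2}=0$, $v_{t,1}=v_{t,2}$ and $v_{t,3}=\zeta^2v_{t,1}$ for all $t$. The sequence $r_{t,1}$ is a run on the scalar loss $r^2/2$ with learning rate $2\alpha$, and it does not depend on $\lambda$ or $\zeta$. Its steps are at most $2\alpha/(\sqrt cR)<\mu_c$. By Lemmas \ref{bounded} and \ref{reduction}, $y_t\to0$ and $v_{t,1}$ is eventually constant. Let $V$ be this constant. Then choose $\zeta$ small and $T$ large.

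In both cases (a), (b) and the bounds on the moments in \eqref{extra} hold at $(\kappa,\lambda)=(0,\lambda_*)$, and so they hold nearby. At $\kappa=0$, the number $\theta(M(v_{T-1,3}))$ has the sign of $\lambda-\lambda_*$. Fix a short interval around $\lambda_*$, and a small $\kappa>0$ for which the signs at its endpoints persist. At the largest zero in this interval, the last inequality of \eqref{extra} holds by strict monotonicity. Taking $\lambda$ slightly above that zero gives (a)--(c) and \eqref{extra}. For a general profile, a small change of $y_1$ now gives (d).

\textit{Step 3: condition (d) under zero initialization.} Keep $X$ fixed, and suppose that (d) fails for all $r_1$ near $(R,0)$. Each maximum in the first $T-1$ steps selects one of its two arguments. There are finitely many patterns of selections, each valid on a closed set, so one pattern is valid on a non-empty open set. Impose this pattern for all $r_1$ in the convex open cone $\mathcal K=\{r:Q^Tr>0\}$. Since $\beta_2>0$, all second moments stay positive. The state at time $T$ is then analytic on $\mathcal K$.

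The matrix $W=Q\hat H_{T-1}Q^T$ satisfies $W_{22}>W_{11}$, since $\lambda>1>\zeta$. So its larger eigenvalue $\mu$ is simple, and both $\mu$ and its unit eigenvector $\xi$ with $\xi_2>0$ are analytic. Write $m_t=Q^T\bar r_t$, where $\bar r_t=\beta\bar r_{t-1}+(1-\beta)r_t$ and $\bar r_0=0$. The frozen iteration acts on $a=\ip{\xi}{r_T}$ and $\nu=\ip{\xi}{\bar r_{T-1}}$ by
\[
\nu'=\beta\nu+(1-\beta)a,\qquad a'=a-\mu\nu' .
\]
On our open set $\mu>\mu_c$, and $(a,\nu)$ lies on the stable eigenline. If $\beta=0$, this means that $a=0$. If $\beta>0$, it implies
\[
a\nu'-a'\nu=(1-\beta)a(a-\nu)+\mu\nu\nu'=0 .
\]
By analyticity, the relevant identity holds on all of $\mathcal K$.

Now put $r_1=s\omega$ with $\omega\in\mathcal K$, and let $s\to\infty$. Then $r_t/s\to\omega$ for $t\le T$, and
\[
sW\to W_0=Q\diag\big(h_i/(Q^T\omega)_i\big)Q^T,
\]
where the numbers $h_i>0$ do not depend on $\omega$. If $a_0=\lim a/s$, then $\nu/s\to(1-\beta^{T-1})a_0$, while $\mu\to0$. In both cases the identity gives $a_0=0$. Thus $\omega$ is orthogonal to the top eigenvector of the $2\times2$ matrix $W_0$, and so $\omega$ is an eigenvector of $W_0$. But $W_0\omega=Q(h_1,h_2,h_3)^T$ is a fixed non-zero vector. It cannot be parallel to every $\omega\in\mathcal K$. This contradiction shows that (d) holds for some $r_1$ arbitrarily close to $(R,0)$.

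\textit{Step 4: openness.} Conditions (a)--(d) and \eqref{extra} involve only finitely many steps. They persist under small changes of $X$, $b$, the initial state and $\epsilon\ge0$, with the rescaling factor $\kappa$ kept fixed. Finally, multiply $(X,b)$ by $s$, the first moment by $s^2$, and the second moments and $\epsilon$ by $s^4$. This leaves the iterates unchanged, so every $\epsilon>0$ is covered.
\end{proof}

By Lemma \ref{reduction}, these runs satisfy $g_t+g_{t+1}\to0$. The failure is therefore a permanent oscillation, in which the gradient reverses at every step. Theorems \ref{main} and \ref{ams} together give the following classification.

\begin{cor}\label{iff}
Fix a profile $\phi$, a constant $\alpha>0$, $\beta_1\in[0,1)$ and $\epsilon\ge0$. With exact gradients, the rule \eqref{rule} converges to a minimizer on every least-squares problem from almost every initial state if and only if $\phi'(0^+)=0$.
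\end{cor}

\section{Conclusion}\label{conclusion}
On full-batch least squares, the line of sight update of \cite{cadam} has a provable advantage over the maximum in AMSGrad. Its increment is quadratic at the switching point, and for this reason C-Adam settles strictly below the stability threshold from almost every state, at every constant learning rate and without a floor. Every profile with a kink can stall at the threshold and oscillate forever. A small non-summable excess in the learning rate prevents this for all the rules considered.

The global results concern quadratic losses with exact gradients, and Remark \ref{limits} shows that the convergence of the iterates does not extend to all smooth strongly convex losses. The rates are not uniform in the initial state. Under exact zero initialization with a constant learning rate, convergence is proved for the midpoints of C-Adam. Whether the iterates themselves then converge for almost every $x_1$ remains open.

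\end{document}
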